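# Minimax Wavelet Estimation With Unknown Noise Level: How Long Must The Blocks Be?

Claude

*Autonomous unpublished manuscript*

**Abstract**

When the noise level is known, term-by-term thresholding adapts to unknown smoothness at a logarithmic cost, and blocks of length log n remove that cost. We show that much more is at stake when the noise level is unknown.

We consider Gaussian regression over periodic Hölder classes with bounded signal-to-noise ratio. The estimators are sums of arbitrary functions, each of which sees r linear measurements of the data. No basis is prescribed and redundancy is allowed. Let $m_\alpha=n^{1/(1+2\alpha)}$, and require the optimal rate at smoothness β. For fixed r, the loss at smoothness α < β is a power of n exactly when the number of terms is polynomially smaller than $m_\alpha^2/m_\beta$. For estimators whose terms are polynomially bounded in n, and that have at least of order $m_\alpha$ terms, we find the resulting rate up to logarithmic factors. In the same range of sizes, the optimal rates at α and β can both be attained if and only if r is at least of order log n. Parallel results hold when the redundancy is limited instead of the number of terms.

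**Keywords:** Adaptive Estimation; Block Thresholding; Information Pooling; Redundant Frames; Ridge Functions; Unknown Variance.

**AMS Subject Classification:** Primary 62G08, Secondary 62C20, 42C40.

## 1 Introduction

Suppose we observe

$$y_i=f(i/n)+\epsilon z_i,\qquad i=1,\dots,n=2^J, \tag{1}$$

where the $z_i$ are independent N(0,1) and f is periodic. Neither the smoothness of f nor the noise level ε is known. We identify f with its vector of samples, write $|\cdot|$ for the Euclidean norm, and use the risk

$$R_\epsilon(\hat f,f)=n^{-1}E|\hat f-f|^2 .$$

For known ε, the VisuShrink estimator of Donoho and Johnstone [11] treats each wavelet coefficient separately and misses the minimax rate by a logarithmic factor. Hall, Kerkyacharian and Picard [13] removed this factor by thresholding coefficients in groups. The *BlockShrink* procedure of Cai [3] does so with groups of length log n; see also [4]. Cai [5] later proved that coordinatewise rules in the wavelet basis cannot be rate adaptive, and that of order log n coefficients must be pooled. The survey [6] describes this theory.

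These results may suggest that pooling is a refinement worth one logarithm. But the thresholds in [11] and [3] are multiples of ε, which in practice is estimated by pooling about half of the data. The lower bounds are also tied to one basis, whereas many denoisers use redundant transforms [8], and some are designed to work without being told the noise level [15]. It is therefore natural to ask how much pooling adaptation requires when all of it is counted, and whether a redundant transform can replace it.

To answer this we consider all estimators of the form

$$\hat f(y)=\sum_{i=1}^N g_i(A_iy),\qquad A_i:\mathbb R^n\to\mathbb R^r\ \text{linear}, \tag{2}$$

where the $g_i$ are vector-valued functions of at most polynomial growth that do not depend on ε. We call r the block length. The case r = 1 contains term-by-term shrinkage in every frame, and networks with one hidden layer.

Suppose that the estimator attains the optimal rate over a Hölder class of smoothness β at every noise level. Let α < β, and put $a=1/(1+2\alpha)$ and $b=1/(1+2\beta)$. Let $N=O(n^\nu)$ with ν ≥ a, which is enough terms for VisuShrink when ε is known. Our main findings are these.

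1. For fixed r, a power of n must be lost at smoothness α if and only if ν < 2a − b. This critical size does not depend on r.

2. Below the critical size, for fixed r and terms polynomially bounded in n, the best rate at smoothness α is, up to logarithmic factors,
$$n^{-2\alpha\mu},\qquad \mu=\frac{2b+2\nu+r}{4+r(1+2\alpha)}<a .$$

3. Below the critical size, the exact rate $n^{-2\alpha/(1+2\alpha)}$ is attainable if and only if r is at least of order log n. A Studentized version of *BlockShrink* attains it.

We also treat rules that use $O(n^\nu)$ terms per wavelet coefficient. With boundedly many terms per coefficient and fixed r, a power of n is lost for every α < β. For instance, if r = 1, α = 1 and β = 2, the best rate for polynomially bounded terms is $n^{-14/25}$, up to logarithms, instead of $n^{-2/3}$. Thus the block length log n of [3] saves a power of n here.

The lower bounds must allow for cancellation among the terms of (2), so they cannot be proved one block at a time. We use a coupling that converts a bound on separation rank into a bound on risk. Separation rank comes from Beylkin and Mohlenkamp [1], and was applied to networks by Cohen and Shashua [7]. Behind our Lemma 3 is the elementary inequality between the trace, rank and Hilbert–Schmidt norm of a matrix, which Vybíral [17] used for lower bounds in numerical integration. Lower bounds for approximating a given function by ridge sums appear in [12], [9] and, by Hermite expansion, in [2]. Those papers do not consider adaptive estimation.

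Section 2 fixes the wavelet notation. Section 3 defines the rules and two procedures, and Section 4 the function classes. Section 5 states the theorems, and Section 6 discusses their scope. The proofs are in Section 7.

## 2 Wavelets

Let $\psi_{jk}$, $j\ge0$, $1\le k\le 2^j$, be the periodized Meyer wavelets [14]. With the constant function they form an orthonormal basis of $L_2[0,1]$. We use the following standard properties.

- The $\psi_{jk}$ at level j are translates of one another by multiples of $2^{-j}$, and $\sum_k|\psi_{jk}|\le K2^{j/2}$.
- Each $\psi_{jk}$ is a trigonometric polynomial whose frequencies lie in absolute value between $2^j/3$ and $2^{j+2}/3$.
- The constant and the levels below j together span a space containing all trigonometric polynomials of degree at most $2^j/3$.

For $j\le J-2$ put $w_{jk}=n^{-1/2}(\psi_{jk}(i/n))_{i=1}^n$. Averaging over the grid integrates trigonometric polynomials of degree less than n exactly. Hence these vectors and the normalized constant vector are orthonormal in $\mathbb R^n$. Let $V_j$ be the span of the $w_{jk}$ at level j, and write

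$$\theta_{jk}=\langle f,w_{jk}\rangle,\qquad \tilde\theta_{jk}=\langle y,w_{jk}\rangle .$$

The $\tilde\theta_{jk}$ are independent $N(\theta_{jk},\epsilon^2)$.

Throughout, $0<\alpha_0<\beta$ are fixed, $\alpha\in[\alpha_0,\beta]$, and

$$a=\frac1{1+2\alpha},\qquad a_0=\frac1{1+2\alpha_0},\qquad b=\frac1{1+2\beta}.$$

One may take $\alpha_0=\alpha$ when only two classes are of interest. Let $j_0$ and $j_1$ be the least integers with $2^{j_0}\ge n^b$ and $2^{j_1}\ge n^{a_0}$.

All statements are for sufficiently large n. The letters K and c denote positive constants that may change from line to line. They never depend on n, f or ε, and in Theorems 3 and 4 they do not depend on r.

## 3 The Procedures

### 3.1 Rules With Block Length r

**Definition 1.** A *rule with block length r* is an estimator of the form (2), where each $g_i:\mathbb R^r\to\mathbb R^n$ is a Borel function of at most polynomial growth. The $A_i$ and $g_i$ may depend on n, but not on ε.

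- The *size* of the rule is N.
- Its *redundancy* is the least D such that, for each $0\le j\le J-2$, at most $D2^j$ terms take some value that is not orthogonal to $V_j$.
- A sequence of rules is *moderate* if, for some fixed κ, every term satisfies $|g_i(A_iy)|\le n^\kappa(1+|y|)^\kappa$.

Blocks may overlap and may mix resolution levels. The size does not refer to any basis.

We treat two kinds of budget together. A sequence of rules with block length r has *type* (r, ν, γ) in either of the following cases:

- γ = 0, $\nu\ge a_0$, and the size is $O(n^\nu)$;
- γ = 1, ν ≥ 0, and the redundancy is $O(n^\nu)$.

In both cases $O(n^\nu2^{\gamma j})$ terms contribute to level j.

The two procedures below retain the mean and all coefficients with $j<j_0$, and estimate by zero everything outside the levels $j<j_1$ and the mean. At the levels $j_0\le j<j_1$ they compare coefficients with *pilots*, which are empirical coefficients from level J − 2. Both are scale equivariant: $\hat f(ty)=t\hat f(y)$ for t > 0.

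### 3.2 The PilotShrink Procedure

Fix r ≥ 1, a budget (ν, γ), a number η ∈ (0,1), and an integer $p>\max(r/2,1/\eta)$. Let $e=(1,0,\dots,0)\in\mathbb R^r$ and

$$g(u)=u_1\log|u|,\quad u\in\mathbb R^r,\qquad g(0)=0 .$$

Choose $c_1,\dots,c_{p+2}$ so that

$$\sum_l c_l\,l^i=0\quad(0\le i\le p),\qquad \sum_l c_l\,l\log l=1. \tag{3}$$

A multiple of the forward difference of order p + 1 has these properties, because the derivative of order p + 1 of $t\log t$ does not vanish on (0, ∞). For $x\in\mathbb R$ and $v\in\mathbb R^r$ define

$$\delta_\lambda(x,v)=\lambda\sum_{l=1}^{p+2}c_l\,g\Big(v+\frac{lx}{\lambda}\,e\Big). \tag{4}$$

As shown in Section 7.2, $\delta_\lambda(x,v)$ is close to x when $|x|\gg\lambda|v|$, and close to zero when $|x|\ll\lambda|v|$. Although it involves r + 1 numbers, each summand sees only r linear measurements. The finite difference also serves, as in higher-order kernels, to reduce bias.

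At level j put

$$q_j=\min\Big\{2^j,\Big\lceil \frac{n^\nu2^{(\gamma-1)j}}{J}\Big\rceil\Big\},\qquad 
\lambda_j=\max\Big\{n^{\eta/2},\big(J^22^{(2-\gamma)j}n^{-b-\nu}\big)^{1/r}\Big\}.$$

Take $q_j$ disjoint groups $v_1,\dots,v_{q_j}$ of r pilots each. There are enough pilots, since $r2^{j_1}\le n/4$. The *PilotShrink* estimate is

$$\hat\theta_{jk}=\frac1{q_j}\sum_{i=1}^{q_j}\delta_{\lambda_j}(\tilde\theta_{jk},v_i).$$

Level j uses at most $(p+2)(2^j+n^\nu2^{\gamma j}/J)$ terms, so the rule has type (r, ν, γ). It is moderate because $|g(u)|\le1+|u|^2$.

### 3.3 The Studentized BlockShrink Procedure

Let $2\le r\le\log n$, and let L be the largest power of two not exceeding r/2. Split each level into blocks B of L consecutive coefficients, and let v be a vector of L pilots. Put

$$\hat\theta_B=\tilde\theta_B\,I\big(|\tilde\theta_B|^2>t|v|^2\big),\qquad t=44\,n^{9/L}.$$

This is *BlockShrink* with an F-test in place of the chi-squared test. When r is of order log n, the threshold t is bounded. The rule has block length at most r, redundancy at most one and size $O(n^{a_0})$. It therefore has type (r, ν, γ) for every admissible budget.

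## 4 The Function Classes

Let k be the largest integer strictly less than α. The Hölder class $\Lambda^\alpha(M)$ consists of the periodic functions with $\|f\|_\infty\le M$ and

$$|f^{(k)}(x)-f^{(k)}(x')|\le M|x-x'|^{\alpha-k}.$$

We fix a bound M on the signal-to-noise ratio, leave the noise level free, and define

$$R(\hat f,\alpha)=\sup_{\epsilon>0}\ \sup_{f\in\Lambda^\alpha(M\epsilon)}\epsilon^{-2}R_\epsilon(\hat f,f).$$

For an equivariant estimator it suffices to take ε = 1.

**Lemma 1.** *There are constants $c_*\in(0,1]$ and $K_*$ such that, for $\alpha\in[\alpha_0,\beta]$ and $0\le j\le J-2$:*

*(i) If $\max_k\theta_k^2\le c_*n2^{-j(1+2\alpha)}$, then $\sum_k\theta_kw_{jk}$ is the sample vector of a function in $\Lambda^\alpha(M)$.*

*(ii) If $f\in\Lambda^\alpha(M)$, then $|\theta_{jk}|\le\tau_j:=K_*\sqrt n\,2^{-j(\alpha+1/2)}$.*

*(iii) If $f\in\Lambda^\alpha(M)$, its squared distance from the span of the constants and $V_0,\dots,V_{j-1}$ is at most $K_*n2^{-2j\alpha}$.*

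Assouad's lemma [16], applied to the cube in (i) with $2^j\asymp n^a$, gives the classical bound

$$\sup_{f\in\Lambda^\alpha(M)}R_1(\hat f,f)\ge c\,n^{-2\alpha/(1+2\alpha)} \tag{5}$$

for every estimator.

## 5 Optimality Of The Procedures

Put

$$\Delta=(2-\gamma)a-b-\nu,\qquad \mu=\frac{2b+2\nu+r}{4-2\gamma+r(1+2\alpha)} .$$

Then μ < a if and only if Δ > 0. The lower bounds use only one consequence of rate optimality at β, namely that pure noise is suppressed:

$$R_\epsilon(\hat f,0)\le K\epsilon^2n^{b-1}\qquad\text{for }1\le\epsilon\le\sqrt n. \tag{6}$$

This holds if $R(\hat f,\beta)=O(n^{-2\beta/(1+2\beta)})$. It also holds if $\hat f$ attains the rate $(\epsilon^2/n)^{2\beta/(1+2\beta)}$ over the fixed class $\Lambda^\beta(M)$, uniformly in these ε.

### 5.1 Fixed Block Length

**Theorem 1.** *Fix r and α, and suppose Δ > 0. Every moderate sequence of rules of type (r, ν, γ) that satisfies (6) has*

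$$R(\hat f,\alpha)\ \ge\ \sup_{f\in\Lambda^\alpha(M)}R_1(\hat f,f)\ \ge\ c\,(\log n)^{-8\alpha}\,n^{-2\alpha\mu}.$$

**Theorem 2.** *Fix r, (ν, γ) and η. The PilotShrink estimator satisfies $R(\hat f,\beta)\le Kn^{-2\beta/(1+2\beta)}$ and, simultaneously for all $\alpha\in[\alpha_0,\beta]$,*

$$R(\hat f,\alpha)\le K\Big\{(\log n)^4\,n^{-2\alpha\mu}+n^{-(1-\eta)2\alpha/(1+2\alpha)}\Big\}.$$

If Δ > 0 and $\eta\le1-\mu/a$, the first term dominates, and the two theorems agree up to logarithmic factors. If Δ ≤ 0, the estimator is within a factor $n^\eta$ of the minimax rate.

**Remark 1** (*The exponent*). Consider a level with m coefficients whose variance is S times that of the noise. Under pure noise, a group of r pilots is small enough to mimic this situation with probability about $S^{-r/2}$. If N terms are available, averaging N/m groups per coefficient leaves a total squared error of about $m^2/(NS^{r/2})$, in units of the noise variance. Condition (6) allows $n^b$. Solving with $S=nm^{-(1+2\alpha)}$ gives $m=n^\mu$. Theorem 1 shows that no choice of measurements and no cancellation among terms improves this exponent.

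### 5.2 Growing Block Length

The next bound is less precise in the exponent. However, it is uniform in r and does not require moderate terms.

**Theorem 3.** *Fix α and suppose Δ > 0. Let $r=r_n\ge1$ be arbitrary. Every sequence of rules of type (r, ν, γ) that satisfies (6) has*

$$R(\hat f,\alpha)\ \ge\ \sup_{f\in\Lambda^\alpha(M)}R_1(\hat f,f)\ \ge\ c\Big(\frac{n^{\Delta/(r+3)}}{n}\Big)^{2\alpha/(1+2\alpha)}.$$

**Theorem 4.** *For $2\le r\le\log n$, the Studentized BlockShrink estimator satisfies $R(\hat f,\beta)\le Kn^{-2\beta/(1+2\beta)}$ and, simultaneously for all $\alpha\in[\alpha_0,\beta]$,*

$$R(\hat f,\alpha)\le K\Big(\frac{n^{36/r}}{n}\Big)^{2\alpha/(1+2\alpha)}.$$

**Corollary 1.** *Fix $\alpha\in[\alpha_0,\beta)$ and a budget (ν, γ).*

*(i) Let r be fixed. Rules of type (r, ν, γ) can come within a factor $n^\eta$ of the minimax rates at both α and β, for every η > 0, if and only if Δ ≤ 0.*

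*(ii) Let Δ > 0. Rules of type $(r_n,\nu,\gamma)$ can attain both rates up to constants if and only if $\liminf r_n/\log n>0$. They can attain both up to powers of log n if and only if $\liminf r_n\log\log n/\log n>0$.*

Sufficiency follows from Theorems 2 and 4; a rule with a shorter block length is also a rule with a longer one. Necessity follows from Theorem 3. Where a loss is allowed at β, apply that theorem with a slightly smaller β, that is, a slightly larger b.

## 6 Discussion

The lower bounds hold for every function class that contains $\Lambda^\alpha(M)$, in particular for the inhomogeneous classes of [13] and [3]. The matching upper bounds are proved here only for Hölder classes.

Taking r = 1 and γ = 0 gives a statement about denoising networks that are not told the noise level. With one hidden layer, any activations of polynomial growth and arbitrary weights, adapting to α and β requires width at least $n^{2a-b-o(1)}$. This is superlinear in n when 2a > 1 + b, and it approaches $n^2$ as α → 0 and β → ∞. By Theorem 2 the exponent 2a − b is sharp. The only activations needed are $u\log|u|$ and the identity.

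The usual method first estimates ε from the finest coefficients and then thresholds. It applies two successive nonlinear steps, so it is not a rule with short blocks, and our lower bounds do not count against it. They show that its first step cannot be replaced by a better transform of subcritical size.

Two gaps remain. Theorems 1 and 2 differ by logarithmic factors. Also, for fixed r and Δ ≤ 0, we have not determined whether the factor $n^\eta$ can be removed entirely.

## 7 Proofs

### 7.1 Proof of Theorems 1 and 3

Both theorems follow from the next lemma, which is proved afterwards.

**Lemma 2.** *There is an absolute constant σ > 0 with the following property. Let $m=2^j$ with $0\le j\le J-2$, and suppose $S:=c_*nm^{-(1+2\alpha)}\ge2$. Let $\hat f$ be a rule with block length r in which N′ terms contribute to $V_j$, and put $B^2=(n/S)R_{\sqrt S}(\hat f,0)$. Suppose that*

$$\sup_{f\in\Lambda^\alpha(M)}R_1(\hat f,f)\le\frac{\sigma^2mS}{8n}. \tag{7}$$

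*(i) Then $\sigma^4m^2\le 8N'S^{r+1}B^2$.*

*(ii) If r is fixed, the rules are moderate and N′ is bounded by a fixed power of n, then*

$$m^2\le KN'S^{r/2}(\log n)^{2r}B^2 .$$

Under the hypotheses of either theorem, $N'\le Kn^\nu m^\gamma$ and $B^2\le Kn^b$. The right side of (7) is a constant multiple of $m^{-2\alpha}$.

**Proof of Theorem 1.** If (7) holds, part (ii) gives

$$m^{2-\gamma+r(1+2\alpha)/2}\le Kn^{b+\nu+r/2}(\log n)^{2r}.$$

The exponent on the left exceeds r/2, so $m\le K'n^\mu(\log n)^4$. Choose for m the least power of two exceeding this bound. Since μ < a < 1, we have S ≥ 2 and j ≤ J − 2 for large n. Hence (7) fails, and the maximum risk is at least $cm^{-2\alpha}$. ∎

**Proof of Theorem 3.** We have $m=(c_*n/S)^a$ and $(2-\gamma)a\le2$. If (7) holds, part (i) gives $S^{r+3}\ge c'n^\Delta$, where c′ ∈ (0,1] does not depend on r. In particular $S\ge c'n^{\Delta/(r+3)}$.

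Put $S_0=2^{-(1+2\alpha)}c'n^{\Delta/(r+3)}$. If $S_0<2$, the theorem follows from (5). Otherwise choose j so that $S_0\le S<2^{1+2\alpha}S_0$. This is possible with $0\le j\le J-2$, since $S_0\le\sqrt n$. Then (7) fails, and the maximum risk is at least

$$cm^{-2\alpha}\ge c(S_0/n)^{2\alpha/(1+2\alpha)}.\qquad∎$$

**A coupling.** Write $V=V_j$ and extend its basis $w_{jk}$ to an orthonormal basis of $\mathbb R^n$. We work in these coordinates. Let X be standard Gaussian in $\mathbb R^n$, and define X′ as follows.

- In the coordinates orthogonal to V, put $X'_l=-X_l$.
- In the m coordinates of V, draw $-X'_l$, independently over l given X, from the standard normal law conditioned on $[\lfloor X_l\rfloor,\lfloor X_l\rfloor+1)$.

Then X′ is also standard Gaussian. Put

$$\xi=(X+X')/\sqrt2,\qquad \zeta=\xi-E(\xi\mid X).$$

Both vectors lie in V. The coordinates of ξ in V are independent, have mean zero and are bounded by one. Given X, the coordinates of ζ are independent, have mean zero and have variance at most one. Let $\sigma^2>0$ be the common value of $E\zeta_l^2$ over the coordinates of V. Then

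$$E\langle\xi,\zeta\rangle=E|\zeta|^2=\sigma^2m .$$

Let $\|\cdot\|$ denote the $L_2$ norm under the standard Gaussian measure on $\mathbb R^n$.

**Lemma 3.** *Let G take values in V or its complexification. Suppose that, for all x and x′,*

$$G\Big(\frac{x+x'}{\sqrt2}\Big)=\sum_{i=1}^d\phi_i(x)\chi_i(x'),$$

*where the vector functions $\phi_i$ and the scalar functions $\chi_i$ are continuous and square integrable. Then*

$$|E\langle G(\xi),\zeta\rangle|\le\sqrt d\,\|G\| .$$

**Proof.** By changing basis in their span, and reducing d if necessary, we may take the $\chi_i$ orthonormal. If X″ is an independent copy of X, then $(X+X'')/\sqrt2$ is standard Gaussian. Therefore $\|G\|^2=\sum_i\|\phi_i\|^2$.

Conditioning on X gives $E|\langle\phi_i(X),\zeta\rangle|^2\le\|\phi_i\|^2$. Since X′ is standard Gaussian, the Cauchy–Schwarz inequality yields

$$|E\langle G(\xi),\zeta\rangle|\le\sum_i\big|E\,\chi_i(X')\langle\phi_i(X),\zeta\rangle\big|\le\sum_i\|\phi_i\|\le\sqrt d\,\|G\|.\qquad∎$$

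**Proof of Lemma 2.** Let P be the orthogonal projection onto V, and put s = 1/S and $\rho=\sqrt{1-s}$. With Z standard Gaussian, define

$$F(x)=S^{-1/2}P\hat f(\sqrt S\,x),\qquad h(x)=EF(\rho x+\sqrt s\,Z).$$

The definition of B and Jensen's inequality give $\|h\|\le\|F\|\le B$. The function F is a sum of N′ terms. Each can be written as a function of $U_ix$, where $U_i$ has at most r rows and these are orthonormal.

By Lemma 1(i), the vector $f=\sqrt S\rho\,\xi$ is always the sample of a function in $\Lambda^\alpha(M)$. At noise level one the data are $\sqrt S(\rho\xi+\sqrt s\,z)$. Thus (7) and Jensen's inequality imply $E|h(\xi)-\rho\xi|^2\le\sigma^2m/8$. Since $\rho\ge1/\sqrt2$,

$$E\langle h(\xi),\zeta\rangle\ \ge\ \rho\sigma^2m-\frac{\sigma^2m}{\sqrt8}\ \ge\ \frac{\sigma^2m}{\sqrt8}. \tag{8}$$

We bound the left side of (8) from above in two ways.

*Part (i).* Let $F=\sum_{k\ge0}F_k$ be the Hermite expansion of F by degree. Mehler's formula gives $h=\sum_k\rho^kF_k$. This series converges uniformly on bounded sets, because the density of $N(\rho x,sI)$ with respect to N(0, I) has $L_2$ norm bounded for bounded x.

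The degree k component of a function of $U_ix$ is a polynomial of degree at most k in $U_ix$. Expand $F_k((x+x')/\sqrt2)$ in monomials of the $U_ix'$. Lemma 3 then applies to $F_k$ with $d=N'\binom{k+r}{r}$. Hence

$$E\langle h(\xi),\zeta\rangle\le\sum_k\rho^k\Big\{N'\binom{k+r}{r}\Big\}^{1/2}\|F_k\|
\le\Big\{N'\sum_k\binom{k+r}{r}\rho^{2k}\Big\}^{1/2}\|F\| .$$

The last series equals $(1-\rho^2)^{-r-1}=S^{r+1}$. Together with (8), this proves (i).

*Part (ii).* We approximate each term of h by a short trigonometric sum. Write one term of F as $u\mapsto\Gamma(u)$, evaluated at u = Ux. We may suppose that U has exactly r rows. Since the rule is moderate and S ≤ n,

$$|\Gamma(u)|\le n^{2\kappa}(1+|u|)^\kappa .$$

The corresponding term of h is $(\Gamma*\varphi_s)(\rho Ux)$, where $\varphi_s$ is the $N(0,sI_r)$ density.

Put A = log n. Let $\Gamma^\circ$ be the periodic extension of the restriction of Γ to $[-2A,2A)^r$. The Fourier frequencies ω of $\Gamma^\circ*\varphi_s$ lie in $(\pi/2A)\mathbb Z^r$, and the coefficient at ω has norm at most $n^K\exp(-s|\omega|^2/2)$. Let T be the partial sum over $|\omega|_\infty\le A\sqrt S$. It has at most $(2A^2\sqrt S)^r$ terms, and

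$$\sup_u|\Gamma^\circ*\varphi_s(u)-T(u)|\le n^K\exp(-A^2/4)\sum_\omega \exp(-s|\omega|^2/4)\le n^{K'}\exp(-A^2/4).$$

The functions Γ and $\Gamma^\circ$ agree on $[-2A,2A)^r$, and s ≤ 1. The Gaussian tail bound therefore gives

$$|\Gamma*\varphi_s(u)-\Gamma^\circ*\varphi_s(u)|\le n^K\exp(-A^2/4)\qquad\text{for }|u|_\infty\le A .$$

For every u, both $\Gamma*\varphi_s(u)$ and T(u) have norm at most $n^K(1+|u|)^\kappa$.

Each coordinate of ρUX and of ρUξ has tails bounded by $2\exp(-x^2/2)$. For ξ this is Hoeffding's inequality. It follows that $(\Gamma*\varphi_s-T)(\rho Ux)$ has $L_2$ norm at most $n^K\exp(-c\log^2n)$ under both the law of X and the law of ξ.

Add the N′ approximations $T(\rho Ux)$ and call the sum G. This is a sum of

$$d\le N'(2A^2\sqrt S)^r$$

complex exponentials with vector coefficients. Under both laws, the $L_2$ norm of h − G is smaller than every fixed negative power of n. An exponential evaluated at $(x+x')/\sqrt2$ is the product of a function of x and a function of x′, so Lemma 3 applies to G. As d and m are bounded by powers of n,

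$$E\langle h(\xi),\zeta\rangle\le\sqrt d\,\|G\|+o(1)\le\sqrt d\,B+o(1).$$

Together with (8), this proves (ii). ∎

### 7.2 Proof of Theorem 2

We first record the properties of the shrinker (4). Put $H(w)=\sum_lc_l\,g(w+le)$ for $w\in\mathbb R^r$. By (3), $\sum_lc_l(v_1+lx)=0$ for all real $v_1$ and x. The terms containing $\log|x/\lambda|$ therefore cancel, and

$$\delta_\lambda(x,v)=xH(\lambda v/x)\quad(x\ne0),\qquad \delta_\lambda(0,v)=0. \tag{9}$$

This proves scale equivariance, so we may take ε = 1.

The function H is continuous, it is smooth near zero, and H(0) = 1. Away from the origin, the derivatives of g of order p + 1 are homogeneous of degree −p. By (3) and Taylor's theorem, $|H(w)|\le K|w|^{-p}$ for large |w|. Since 2p > r, we conclude that

$$|H(w)|\le K,\qquad|H(w)-1|\le K|w|,\qquad\int H^2<\infty. \tag{10}$$

**Lemma 4.** *Let $x\sim N(\theta,1)$ and $v_i\sim N(u_i,I_r)$, $1\le i\le q$, be independent, with $|u_i|\le K_1$. For λ ≥ 1 let $\hat\theta=q^{-1}\sum_i\delta_\lambda(x,v_i)$. Then*

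$$E(\hat\theta-\theta)^2\le K\min(\lambda^2,\theta^2+1). \tag{11}$$

*If also $|\theta|\le K_1$, then*

$$E(\hat\theta-\theta)^2\le2\theta^2+K\big(\lambda^{-2p}+\lambda^{-r}/q\big). \tag{12}$$

*Here K depends only on r, p and $K_1$.*

**Proof.** By (9) and (10), $|\delta_\lambda(x,v)-x|\le K\lambda|v|$ and $|\delta_\lambda(x,v)|\le K|x|$. These two bounds give (11).

The density of $v_i$ is bounded by one, so

$$\mathrm{Var}(\hat\theta\mid x)\le q^{-1}x^2(|x|/\lambda)^r\int H^2 .$$

Let $\bar g=g*\varphi_1$, which is a smooth function. By (4),

$$E\{\delta_\lambda(x,v_i)\mid x\}=\lambda\sum_lc_l\,\bar g\Big(u_i+\frac{lx}{\lambda}e\Big).$$

For |x| ≤ λ, Taylor's theorem and (3) bound this in absolute value by $K\lambda(|x|/\lambda)^{p+1}$. For |x| > λ the same bound follows from $|\delta_\lambda|\le K|x|$. When $|\theta|\le K_1$, the moments of x are bounded. Hence $E\hat\theta^2\le K(\lambda^{-2p}+\lambda^{-r}/q)$, and (12) follows. ∎

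Now let $f\in\Lambda^\alpha(M)$. By Lemma 1(ii) the pilots have bounded means, so Lemma 4 applies. We divide $E|\hat f-f|^2$ into three parts.

*The retained and discarded components.* The mean and the levels below $j_0$ contribute at most $Kn^b\le Kn^a$. By Lemma 1(iii), the discarded part contributes at most $Kn^{1-2\alpha a_0}\le Kn^a$.

*Levels $j_0\le j<j_1$ with $2^j\ge n^a$.* Here $\tau_j\le K_*$, so (12) applies. The choices of p, $\lambda_j$ and $q_j$ give

$$2^j\lambda_j^{-2p}\le1,\qquad 2^j\lambda_j^{-r}/q_j\le\max(1,n^b/J).$$

These levels therefore contribute at most

$$2\sum_{2^j\ge n^a}2^j\tau_j^2+K(J+n^b)\le Kn^a .$$

*Levels $j_0\le j<j_1$ with $2^j<n^a$.* There are no such levels when α = β, which proves the first assertion of the theorem. In general $\tau_j\ge K_*$ on these levels, so by (11) they contribute at most $K\sum_j2^j\min(\tau_j^2,\lambda_j^2)$. This is bounded by

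$$K\sum_j2^j\min(\tau_j^2,n^\eta)+KJ^{4/r}\sum_j2^j\min\Big\{\tau_j^2,\big(2^{(2-\gamma)j}n^{-b-\nu}\big)^{2/r}\Big\}.$$

In each sum, the summands increase geometrically until the two arguments of the minimum are comparable, and then decrease geometrically. The turning point is $2^j\asymp n^{(1-\eta)a}$ in the first sum and $2^j\asymp n^\mu$ in the second. Since $2^j\tau_j^2=K_*^2n2^{-2j\alpha}$, the total is at most

$$Kn^{1-2\alpha(1-\eta)a}+KJ^4n^{1-2\alpha\mu}.$$

Adding the three parts and dividing by n completes the proof. ∎

### 7.3 Proof of Theorem 4

Take ε = 1 and $f\in\Lambda^\alpha(M)$. For a block B at level j, write $\tilde\theta_B=\theta_B+z_B$. Whether the block is kept or discarded,

$$|\hat\theta_B-\theta_B|\le|z_B|+\min\big(|\theta_B|,\sqrt t\,|v|\big).$$

The pilots have bounded means, so $E|v|^2\le KL$. If $\tau_j>1$, it follows that

$$E|\hat\theta_B-\theta_B|^2\le KL\min(\tau_j^2,t).$$

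Suppose next that $\tau_j\le1$. By Gaussian concentration, outside an event of probability $n^{-4}$,

$$|\tilde\theta_B|^2\le\big(2\sqrt L+\sqrt{8\log n}\big)^2\le8L+16\log n\le16Ln^{1/L}.$$

The density of v is at most $(2\pi)^{-L/2}$, and the unit ball of $\mathbb R^L$ has volume at most $(2\pi\exp(1)/L)^{L/2}$. Since $44>16\exp(1)$, this gives

$$P\big(t|v|^2\le16Ln^{1/L}\big)\le\Big(\frac{16\exp(1)\,n^{1/L}}{t}\Big)^{L/2}\le n^{-4}.$$

The block is thus kept with probability at most $2n^{-4}$. By the Cauchy–Schwarz inequality,

$$E|\hat\theta_B-\theta_B|^2\le L\tau_j^2+KLn^{-2}.$$

The retained and discarded components are bounded as in Section 7.2. Summing over blocks gives

$$E|\hat f-f|^2\le Kn^a+K\sum_{j\ge j_0}2^j\min(\tau_j^2,t).$$

For α = β the sum is at most $\sum_{j\ge j_0}2^j\tau_j^2\le Kn^b$. For general α, splitting it at $2^j\asymp(n/t)^a$ bounds it by $Kn(t/n)^{2\alpha/(1+2\alpha)}$. Finally L > r/4, so $t\le44n^{36/r}$. ∎

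### 7.4 Proof of Lemma 1

We use two classical results [10]. Bernstein's inequality states that a trigonometric polynomial T of degree D satisfies $\|T'\|_\infty\le2\pi D\|T\|_\infty$. Jackson's theorem states that each $f\in\Lambda^\alpha(M)$ is within $KM(1+D)^{-\alpha}$, in the uniform norm, of a trigonometric polynomial of degree at most D. The constant is uniform for α ≤ β.

For (i), the function $n^{-1/2}\sum_k\theta_k\psi_{jk}$ has degree at most $2^{j+1}$ and uniform norm at most $K\sqrt{c_*}\,2^{-j\alpha}$. By Bernstein's inequality it belongs to $\Lambda^\alpha(K'\sqrt{c_*})$. Choose $c_*$ small enough.

For (ii) and (iii), take a trigonometric polynomial T of degree at most $2^j/3$ with $\|f-T\|_\infty\le K2^{-j\alpha}$. Its sample vector lies in the span of the constants and $V_0,\dots,V_{j-1}$, which proves (iii). In particular it is orthogonal to $w_{jk}$. The vectors $w_{jk}$ at level j are cyclic shifts of one another, and $\sum_k|\psi_{jk}|\le K2^{j/2}$. Each therefore has $\ell_1$ norm at most $K\sqrt n\,2^{-j/2}$. Consequently

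$$|\theta_{jk}|=|\langle f-T,w_{jk}\rangle|\le K\sqrt n\,2^{-j(\alpha+1/2)}.\qquad∎$$
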